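# The Sample Complexity of Efficient Third-Person Imitation Is Quartic

Claude

*Autonomous unpublished manuscript*

## Abstract

Third-person imitation transfers a known policy to a relabelled copy of a known Markov Decision Process. Existing guarantees cover only offline observation and require a spectral asymmetry condition. We give an algorithm for every MDP, in both the offline and online settings. With $n$ states it uses $\tilde O(n^4/\Delta)$ samples, up to linear factors in the horizon and number of actions, where $\Delta$ is the statistical margin between the true alignment and any harmful one. It runs in polynomial time apart from one call to graph isomorphism. Under the Learning With Errors assumption the exponent 4 is optimal for quasipolynomial-time learners, although exponent 1 suffices offline with unlimited computation.

## 1 Introduction

An agent that understands a task perfectly may still fail when the same environment is presented through unfamiliar observations. Zweig and Bruna (2020) isolated this difficulty as follows. The agent knows a source Markov Decision Process (MDP) and an expert policy, and must reproduce that policy in a target MDP whose states have been renamed.

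They gave a spectral algorithm for offline observation, valid when the expert's Markov chain is *friendly*: its rescaled transition matrix has separated singular values, and no right singular vector is nearly orthogonal to the all-ones vector. For online interaction they gave only a lower bound. They suggested that their dependence on spectral quantities is not optimal, and left online upper bounds open.

We ask how many samples a computationally efficient imitator needs when nothing is assumed about the MDP. The answer is expressed through a margin $\Delta$, the smallest squared Hellinger distance between the true model and a relabelling that would spoil the policy. Let $n$ be the number of states, $\mathcal A$ the action set and $H$ the effective horizon.

- In the **offline** regime (Section 4), $\tilde O(Hn^4/\Delta)$ state-only transitions suffice (Theorem 4.5).
- In the **online** regime (Section 5), $\tilde O(Hn^4|\mathcal A|/\Delta)$ steps suffice, with no reachability assumption (Theorem 5.1). Under Learning With Errors, no quasipolynomial-time learner improves the exponent 4, even with both kinds of data (Theorem 5.2).

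**A Motivating Example:** Consider two dials with coprime numbers of positions $q_1,q_2\approx n/2$. A pair of positions encodes an angle in $\mathbb Z_{q_1q_2}$. Suppose the probability of jumping from a position on one dial to a position on the other varies smoothly with this angle. Turning both dials by one notch changes each probability by a relative amount of about $n^{-2}$, which takes about $n^4$ transitions to notice. A single pair of dials can be handled by trying every setting, but many linked pairs can hide a lattice problem.

To rule out anything worse, one would like to round the transition probabilities to discrete colours and then solve an exact isomorphism problem. The obvious rounding looks for gaps among the $n^2$ probabilities. It needs each of them to relative accuracy $n^{-2}$, and hence $n^6$ samples. Reaching $n^4$ requires pooling evidence across entries before we know which entries correspond.

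**Summary of Contributions:** We determine the optimal exponent of $n$ for efficient third-person imitation in both regimes, with unconditional upper bounds and a conditional lower bound. The main technical result is Theorem 4.4. It colours an arbitrary matrix and a noisy relabelled copy consistently, so that entries of one colour differ by only $\tilde O(n)$ times the noise level. The obvious rounding loses $n^2$.

## 2 Setup

### 2.1 Preliminaries

The source MDP is $(S,\mathcal A,P,p_0)$, with $n=|S|\ge2$, discount $\gamma$ and $H=1/(1-\gamma)$. The expert policy is $\phi$. The target has states $\hat S$, and for an unknown bijection $\pi_*:\hat S\to S$,
$$\hat P(s'|s,a)=P(\pi_*s'\,|\,\pi_*s,a),\qquad \hat p_0(s)=p_0(\pi_*s).$$

An *episode* starts from $p_0$ and ends after each step with probability $1-\gamma$. The occupancy $\rho_\psi(s,a)$ of a stationary policy $\psi$ is the expected number of visits to $(s,a)$ in an episode, divided by $H$. Its state marginal is $\mu_\psi$.

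We write $h^2(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$, so that $\mathrm{TV}^2\le h^2\le\min\{2,\mathrm{KL}\}$. For a permutation $\sigma$ of $S$, a superscript applies $\sigma$ to every state argument. For example, $P^\sigma(s'|s,a)=P(\sigma s'|\sigma s,a)$.

The letter $C$ denotes absolute constants, and $\tilde O$ hides polylogarithmic factors in all parameters. Inputs are rational, and we suppress polynomial dependence on their bit length.

### 2.2 Observation Settings

The learner knows the source and $\phi$.

**Offline:** The learner sees one trajectory of the chain
$$M(s,s')=(1-\gamma)p_0(s')+\gamma\sum_a\phi(a|s)P(s'|s,a),$$
with each state $s$ displayed as $\pi_*^{-1}s$. Actions are hidden. The stationary distribution is $\mu=\mu_\phi$, and a stationary transition has law $Q(s,s')=\mu(s)M(s,s')$. Our upper bounds allow any starting state.

**Online:** At each step the learner either plays an action in the target or resets to $\hat p_0$, and sees the resulting state.

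### 2.3 Imitation Objective

The loss of a target policy is the total variation distance between its occupancy and that of $\phi\circ\pi_*$. If the learner chooses a bijection $\pi$ and plays $\phi\circ\pi$, its *residual* is $\sigma=\pi\pi_*^{-1}$ and its loss is
$$g(\sigma)=\mathrm{TV}(\rho_\phi,\rho_{\phi^\sigma}).$$
We measure how visible a residual is by
$$D_{\rm off}(\sigma)=h^2(Q,Q^\sigma),$$
$$D_{\rm on}(\sigma)=h^2(p_0,p_0^\sigma)+\max_\psi\sum_{s,a}\rho_\psi(s,a)\,h^2\big(P(\cdot|s,a),P^\sigma(\cdot|s,a)\big).$$

**Definition 2.1 (Margin).** Let $\Delta_{\rm off}(\epsilon)=\min\big(\{1\}\cup\{D_{\rm off}(\sigma):g(\sigma)>\epsilon\}\big)$, and define $\Delta_{\rm on}(\epsilon)$ likewise.

Symmetries that do not harm the policy do not affect the margin.

## 3 Related Work

Third-person imitation was introduced by Stadie et al. (2017). Later methods learn state alignments directly (Kim et al., 2020; Fickinger et al., 2022). The closest work to ours is Zweig and Bruna (2020), whose model and objective we use. Their algorithm takes polynomial time on friendly chains. When all states are retained, the sample bound in their appendix is of order at least $n^{19}$. Exact MDP isomorphism is equivalent to graph isomorphism (Narayanamurthy and Ravindran, 2008), which is solvable in quasipolynomial time (Babai, 2016).

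Guarantees for noisy graph matching usually assume that the underlying graph is random (Ding et al., 2021; Mao et al., 2021). Our row test resembles the degree profiles of Ding et al., and our outer loop is a form of colour refinement. For arbitrary graphs there are additive approximations (Arora et al., 2002; Dahan et al., 2026) and hardness results under adversarial perturbation (O'Donnell et al., 2014; Breitung et al., 2026). In our setting the graph is arbitrary and only the noise is random.

Our lower bound encodes linear equations with gadgets in the style of Cai et al. (1992), as O'Donnell et al. also do. Our exploration routine uses inverse-count bonuses, following Ménard et al. (2021). Lemma B.1 is in the spirit of the Hellinger chain rule of Jayram (2009).

## 4 Offline Imitation

### 4.1 Markov Chain Alignment

Every row of $M$ dominates $(1-\gamma)p_0$, so after $j$ steps the chain is within $\gamma^j$ of stationarity. Hence $m$ transitions spaced $\lceil H\log(m/\delta)\rceil$ steps apart are within total variation $\delta$ of $m$ independent draws from $Q$. We call this *thinning*.

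We first record that the margin governs the problem when computation is free.

**Proposition 4.1.**

(a) With unlimited computation, $\tilde O(Hn/\Delta_{\rm off}(\epsilon))$ transitions give loss at most $\epsilon$ with probability $1-\delta$.

(b) Suppose some learner, given $m$ transitions of a stationary trajectory, has loss at most $\epsilon$ with probability at least $2/3$ for every $\pi_*$. Then $\Delta_{\rm off}(5H\epsilon)\ge\min\{\epsilon^2,\,1/(9m+9)\}$.

*Proof.* (a) Thin the trajectory and maximize the likelihood. Apply Markov's inequality to the square root of the likelihood ratio. On $m$ independent samples, a residual $\sigma$ ties or beats the truth with probability at most $(1-D_{\rm off}(\sigma)/2)^m$. Take a union bound over the $n!$ residuals.

(b) Let $g(\sigma)>5H\epsilon$ and $D_{\rm off}(\sigma)<\epsilon^2$. Consider the targets $\pi_*=\mathrm{id}$ and $\pi_*=\sigma$. If one policy $\psi$ had loss at most $\epsilon$ in both, then
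$$\mathbb E_{\mu}\mathrm{TV}(\phi,\psi)\le2\epsilon,\qquad \mathbb E_{\mu^\sigma}\mathrm{TV}(\phi^\sigma,\psi)\le2\epsilon,$$
where the distances are between action distributions at a random state. Since $\mathrm{TV}(\mu,\mu^\sigma)\le\epsilon$, this gives $\mathbb E_\mu\mathrm{TV}(\phi,\phi^\sigma)\le5\epsilon$. Coupling episodes of $\phi$ and $\phi^\sigma$ then gives $g(\sigma)\le5H\epsilon$, a contradiction.

The two trajectory laws are therefore at least $1/3$ apart in total variation. For Markov chains, the squared Hellinger distance is at most the sum of those of the initial laws and of the consecutive pair marginals (Daskalakis and Pan, 2017). Thus $1/9\le(m+1)D_{\rm off}(\sigma)$. ∎

### 4.2 Tests without Alignment

Both upper bounds reduce to one problem. A nonnegative matrix $\Lambda$ with at most $n$ rows and $n$ columns is known. We see independent counts $N(x,y)\sim\mathrm{Poi}(\Lambda(x,y))$, with rows and columns renamed by unknown bijections.

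Fix a large constant $C_0$ and put
$$L=C_0\log(2n/\delta),\qquad \tau=C_0L^{3/2},\qquad \eta=(\delta/2n)^{10}.$$
Let $\xi$ be $\sqrt N-\sqrt\Lambda$, truncated entrywise to $[-\sqrt L,\sqrt L]$. Let $\Xi$ have independent standard Laplace entries. Define
$$A=\sqrt\Lambda/\tau,\qquad B=A+(\xi+\sqrt L\,\Xi)/\tau .$$
Lipschitz constants of functions of a matrix refer to the Frobenius norm.

**Lemma 4.2.**

(a) With probability at least $1-\eta$, no entry is truncated.

(b) $\Pr(\|B-A\|_\infty>1)\le\eta$ and $\mathbb E\|B-A\|_\infty\le1$.

(c) Every 2-Lipschitz real function $F$ satisfies $\operatorname{Var}F(B)\le1$ and $\Pr(|F(B)-\mathbb EF(B)|>1)\le\eta$.

The proof is in Appendix A. By (a), the learner can form a relabelled copy of $B$ from its data. Since $\Lambda$ is known, it can also simulate independent copies of $B$ with the source labels.

A *test* is a family of at most $n$ maps $F_v$ from matrices to a Euclidean space of dimension at most $n^2$, each 2-Lipschitz. Its *centres* are vectors $c_v$ with $\|c_v-\mathbb EF_v(B)\|_2\le1$. By (c), an average of $\lceil n^2/\eta\rceil$ fresh simulations is a valid centre with probability at least $1-\eta$. The *graph* of the test joins $v$ and $v'$ when $\|c_v-c_{v'}\|_2\le4$.

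The noise in $F_v(B)$ may have large Euclidean norm, so we look only in the directions between centres. Define the seminorm
$$\|z\|_c=\max_{c_v\ne c_{v'}}\frac{|\langle z,c_v-c_{v'}\rangle|}{\|c_v-c_{v'}\|_2},$$
with an empty maximum equal to zero. It is at most $\|z\|_2$, with equality on differences of centres.

**Lemma 4.3.** With probability at least $1-n^3\eta$, we have $\|F_v(B)-c_v\|_c\le2$ for all $v$. On this event, a centre nearest to $F_v(B)$ in $\|\cdot\|_c$ belongs to the component of $v$.

*Proof.* Apply Lemma 4.2(c) to each $v$ and each direction. A nearest centre $c_{v'}$ then satisfies $\|c_v-c_{v'}\|_2=\|c_v-c_{v'}\|_c\le4$. ∎

### 4.3 Canonical Rounding Algorithm

We use two tests on a block $X\times Y$ of rows and columns.

**Row test.** For $x\in X$, let $F_x(B)$ be the vector $(B(x,y))_{y\in Y}$ in sorted order. Call the centres $u_x$. Sorting is a contraction in both $\ell_2$ and $\ell_\infty$. So this is a test, and Lemma 4.2(b) gives
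$$\|u_x-F_x(A)\|_\infty\le2. \tag{1}$$
The *distance* between rows $x$ and $x'$ will mean $\|u_x-u_{x'}\|_2$.

**Column test.** This test records which values a column takes in which kinds of rows. Let $J=\lceil\log_2n\rceil+1$ and $w=20J+3$. For $t\in\mathbb Z$ and $0\le j\le J$, let
$$I_{t,j}=[\,tw-1-10j,\ tw+1+10j\,].$$
Intervals with different $t$ are disjoint. Let $X(I)$ and $Y(I)$ be the rows and columns in which the block of $A$ has an entry in $I$. Call $t$ *active* if
$$X(I_{t,0})\ne\emptyset,\qquad |X(I_{t,J})|\le|X|/2,\qquad Y(I_{t,J})\ne Y.$$

For each active $t$, greedily build nested sets $Z_{t,0}\subseteq\dots\subseteq Z_{t,J}$, where $Z_{t,j}$ is a maximal subset of $X(I_{t,j})$ with pairwise distances greater than 10. Since $2^J>n$, some $j<J$ has $|Z_{t,j+1}|\le2|Z_{t,j}|$. Write $I_t,Z_t$ for the objects at this level $j$, and $I_t^+,Z_t^+$ for those at level $j+1$. For $z\in Z_t$ define
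$$f_{t,z}(x,y;B)=\min\Big\{1,\ \big(2-\operatorname{dist}(B(x,y),I_t)\big)_+,\ \big(3-\|F_x(B)-u_z\|_u\big)_+\Big\}.$$
The column test consists of the maps
$$G_y(B)=\Big(\max_{x\in X}f_{t,z}(x,y;B)\Big)_{t\text{ active},\ z\in Z_t},\qquad y\in Y.$$
Lemma A.1 verifies that this is a test. Both $F_x$ and $G_y$ can be evaluated without knowing the labels inside the block.

> **Algorithm 1: Canonical Rounding**
>
> 1. Start with all source rows in one class and all source columns in one class.
> 2. Go through the blocks $X\times Y$ of the current partitions. If the graph of the row test is disconnected, split $X$ into its components and restart this step. Otherwise, if the graph of the column test is disconnected, split $Y$ likewise and restart.
> 3. When no block splits, sort the entries of $A$ in each block and cut at every gap larger than 2. Colour each entry by its block and its cluster.
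> 4. Replay the splits on the data. Send each observed row or column to the component of the centre nearest to its statistic, in that test's seminorm.
> 5. Give each observed entry the colour of the nearest value of $A$ in its block.

**Theorem 4.4.** Algorithm 1 runs in time $\mathrm{poly}(n,1/\delta)$. With probability at least $1-\delta$:

(i) every observed entry has the same colour as the source entry it came from;

(ii) source entries $e,e'$ of the same colour satisfy $|\sqrt{\Lambda(e)}-\sqrt{\Lambda(e')}|\le Cn\log^4(2n/\delta)$.

*Proof sketch.* The full proof is in Appendix A. Part (i) follows from Lemma 4.3. For (ii), a long cluster produces many active intervals. Suppose $k$ of them have $|Z_t|\approx\ell$, and together they contain $\mathcal N$ entries. Connectivity of the row graph forces $\mathcal N\lesssim n\ell^2$. Connectivity of the column graph forces $(k\ell)^2\lesssim n\mathcal N$. The scale $\ell$ cancels, leaving $k\lesssim n$. ∎

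**Theorem 4.5.** For every source and all $\Delta,\delta\in(0,1]$, there is a learner that uses $\tilde O(Hn^4/\Delta)$ offline transitions and, with probability at least $1-\delta$, returns a bijection whose residual has $D_{\rm off}(\sigma)<\Delta$. In particular, its loss is at most $\epsilon$ whenever $\Delta\le\Delta_{\rm off}(\epsilon)$. The same algorithm works for all sources. It takes time $\mathrm{poly}(n,|\mathcal A|,H,1/\Delta,1/\delta)$, plus one graph isomorphism computation of cost $\exp(\log^{O(1)}n)$.

*Proof.* Let $\lambda=Cn^4\log^8(4n/\delta)/\Delta$ with $C$ large. Thin the trajectory to $\lceil2\lambda\rceil$ transitions and keep the first $\mathrm{Poi}(\lambda)$ of them. Up to total variation $\delta/2$, their counts are a relabelled Poisson matrix with mean $\Lambda=\lambda Q$. Run Algorithm 1 with confidence parameter $\delta/2$.

By (i), $\pi_*$ is an isomorphism between the two edge-coloured complete digraphs on $\hat S$ and $S$. Find any isomorphism $\pi$, using the standard reduction to uncoloured graphs and Babai's algorithm. The residual $\sigma$ preserves the source colouring. By (ii),
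$$h^2(Q,Q^\sigma)\le n^2\cdot O\big(n^2\log^8(4n/\delta)\big)/\lambda<\Delta.\qquad∎$$

By Proposition 4.1(b), whenever any learner reaches loss $\epsilon$ from $m$ stationary transitions, this one reaches loss $5H\epsilon$ from $\tilde O(Hn^4(m+\epsilon^{-2}))$.

The isomorphism call cannot be avoided for this alignment guarantee. Take the simple random walk on a connected graph, with $p_0$ stationary, $\gamma=1/2$ and $\Delta=1/(16n^4)$. By inequality (2) below, the output is an exact graph isomorphism.

## 5 Online Imitation

### 5.1 MDP Alignment

Online, the learner must also reach the informative states, and it cannot follow a plan made in the source before it knows the alignment. This does not increase the exponent.

**Theorem 5.1.** There is a learner that, for every source and all $\Delta,\delta\in(0,1]$, uses $\tilde O(Hn^4|\mathcal A|/\Delta)$ online steps and, with probability at least $1-\delta$, returns a bijection whose residual has $D_{\rm on}(\sigma)<\Delta$. Its loss is at most $\epsilon$ whenever $\Delta\le\Delta_{\rm on}(\epsilon)$. The running time is as in Theorem 4.5.

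*Proof sketch.* The full proof is in Appendix B. Theorem 4.4 needs sampling rates that are known in the source, whereas exploration produces random counts in the target. We therefore repeat an exploration routine that ignores labels $\tilde O(n^2)$ times in each domain. This identifies the same sets of frequently visited states on both sides, at every scale of visit counts. We round the transitions out of each set, and find one bijection that respects all the colourings. ∎

The learner does not use $\phi$, so one alignment transfers every policy whose margin is at least $\Delta$.

### 5.2 Lower Bound Counterexample

We use the following form of Learning With Errors.

**Assumption (LWE).** Let $k^2\le q(k)\le k^{O(1)}$. Draw $\Gamma\in\mathbb Z_q^{k^2\times k}$ and $x\in\mathbb Z_q^k$ uniformly, and let $e$ have independent rounded Gaussian entries of standard deviation $k$. No randomized algorithm with running time $\exp(\log^{O(1)}k)$ recovers $x$ from $(\Gamma,\Gamma x+e)$ with probability at least $1/2$ for all large $k$.

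By Regev (2009), a violation would give a quasipolynomial quantum algorithm that approximates worst-case lattice problems within polynomial factors.

**Theorem 5.2.** Assume LWE and fix $\zeta\in(0,1)$. There is a family of sources with two actions, $\gamma=1/2$ and $\Delta_{\rm off}(0),\Delta_{\rm on}(0)\ge n^{-\zeta}$, with the following property. No learner running in time $\exp(\log^{O(1)}n)$, given $n^{4-\zeta}$ offline transitions and $n^{4-\zeta}$ online steps, has loss at most $1/20$ with probability at least $2/3$ for every source in the family and every $\pi_*$.

Since $\zeta$ is arbitrary, this excludes every sample bound $n^c\,\mathrm{poly}(H,|\mathcal A|,1/\Delta,1/\epsilon)$ with $c<4$. With unlimited computation, $\tilde O(n^{1+\zeta})$ transitions suffice on the same family, by Proposition 4.1(a).

*Proof.* Let $d=\lceil20/\zeta\rceil$ and let $k$ be large. Implied constants may depend on $d$. Choose $2d$ distinct primes in $[k,2k]$. Let $q_1$ and $q_2$ be the products of the first $d$ and the last $d$, and put $q=q_1q_2\ge k^{2d}$. For $z\in\mathbb Z_q$, let $|z|$ be its cyclic distance from 0.

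Call $\Gamma$ *good* if every $x\ne0$ has $|(\Gamma x)_i|>q/8$ for some $i$. For fixed $x\neq0$ and uniform $\Gamma$, the entries $(\Gamma x)_i$ are independent and uniform on a subgroup of order at least $k$. Each is within $q/8$ of zero with probability at most $1/4+1/k\le1/2$. So $\Gamma$ is good with probability at least $1-q^k2^{-k^2}=1-o(1)$.

*States.* For each of the primes $p$, take a circuit computing $x\mapsto\Gamma x\bmod p$. It has $k$ input registers and a separate chain of $k-1$ gates for each row $i$ of $\Gamma$. Each gate reads two distinct registers and writes a linear combination $\alpha u+\beta u'$ to a new register. The chain ends in the output register $(p,i)$.

Each register contributes a copy of $\mathbb Z_p$ to the state space, and each gate a copy of $\mathbb Z_p^2$. These are the $O(k^3)$ *small classes*. One input register is designated the *probe*. For each $i\in[k^2]$, add two *dials* $L_i=\mathbb Z_{q_1}$ and $R_i=\mathbb Z_{q_2}$. Then $k^{d+2}\le n=O(k^{d+2})$.

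*Dynamics.* For $v\in\mathbb Z_q^{k^2}$, define weights $W_v$ on ordered pairs of states. A *link* has the same weight in both directions, and unlisted pairs have weight zero.

1. Each state in the $j$th small class has a loop of weight $j$, except that probe loops have weight $k^8$.
2. Each register has arcs $u\to u+1$ of weight 1.
3. The gate state $(u,u')$ has links of weight 1 to $u$, $u'$ and $\alpha u+\beta u'$ in its three registers.
4. For each $p\mid q_1$, the state $y\in L_i$ has a link of weight $1/q_1$ to $y\bmod p$ in the output register $(p,i)$. The same holds for $R_i$ with $q_2$.
5. For each $z\in\mathbb Z_q$, the states $z\bmod q_1\in L_i$ and $z\bmod q_2\in R_i$ have a link of weight $(1+|z-v_i|/q)/q$.

The total weight does not depend on $v$ and is at most $3k^9$. Normalize $W_v$ to a distribution $E_v$ on pairs, whose two marginals are equal. Let $\mathcal M_v$ be the MDP that starts from this marginal and, under either action, moves in proportion to the weights. Every policy has this marginal as its state occupancy. The probe carries at least half of it, spread uniformly.

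The source is $\mathcal M_0$, for a good $\Gamma$ and any choice of probe. The expert plays action 1 on the nonzero squares in the probe, and action 0 at all other states.

For $x\in\mathbb Z_q^k$, let $T_x$ translate each register by the value it holds on input $x$, each gate by its two input values, and both $i$th dials by $(\Gamma x)_i$. Then $W_{\Gamma x}(T_xs,T_xs')=W_0(s,s')$. So $\mathcal M_{\Gamma x}$ is a valid target, with $\pi_*=T_x^{-1}$.

*The margin.* We claim that if $\|W_0-W_0^\sigma\|_1<1/400$, then $\sigma$ fixes every register state.

The loops force $\sigma$ to preserve each small class. Weights between small states are integers, so they are preserved exactly. By item 2, $\sigma$ translates each register. By item 3, the translations satisfy the gate equations. The Chinese remainder theorem then gives an $x$ with $\sigma=T_x$ on all registers.

If $y\in L_i$ has $\sigma y\ne T_xy$, one of its links from item 4 is sent to a pair of weight zero. This costs $1/q_1$. So $\sigma=T_x$ on all but a $1/400$ fraction of $L_i$, and likewise of $R_i$.

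Suppose $x\ne0$, and choose $i$ with $|(\Gamma x)_i|>q/8$. At least $(1/17-2/400)q>q/20$ links from item 5 between $L_i$ and $R_i$ have $|z|\le q/32$ and have $\sigma=T_x$ at both ends. Each changes by
$$\big(|z+(\Gamma x)_i|-|z|\big)/q^2\ge1/(16q).$$
The total is at least $1/320$, a contradiction. Thus $x=0$, proving the claim.

Here $Q=(\mu\otimes\mu+E_0)/2$, $E_0(s,s')=\mu(s)P(s'|s,a)$ and $p_0=\mu$. The triangle inequality gives
$$\mathrm{TV}(E_0,E_0^\sigma)\le4\sqrt{D_{\rm off}(\sigma)},\qquad \mathrm{TV}(E_0,E_0^\sigma)\le2\sqrt{D_{\rm on}(\sigma)}. \tag{2}$$
If $g(\sigma)>0$, then $\sigma$ moves a probe state, so $\mathrm{TV}(E_0,E_0^\sigma)\ge1/(2400k^9)$. Both margins are therefore at least $k^{-19}\ge n^{-\zeta}$.

*The reduction.* Let $(\Gamma,b=\Gamma x+e)$ be an LWE instance. With probability $1-o(1)$, $\Gamma$ is good and $\|e\|_\infty\le k^2$. Run the supposed learner with source $\mathcal M_0$, generating all its observations from the known MDP $\mathcal M_b$. Offline data can be generated without knowing $x$, because actions do not affect the dynamics.

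The initial and transition probabilities of $\mathcal M_b$ are within a factor $1\pm3k^2/q$ of those of $\mathcal M_{\Gamma x}$. By the chain rule and $\mathrm{KL}\le\chi^2$, the divergence between the two transcripts is
$$O(n^{4-\zeta}k^4/q^2)=O(k^{-8}).$$
So with probability at least $0.6$, the output has loss at most $1/20$ in $\mathcal M_{\Gamma x}$.

Say the probe holds coordinate $l$ modulo $p$. The transferred expert plays action 1 at the probe state $u$ exactly when $u-x_l$ is a nonzero square. A successful output differs from this pattern by at most $1/10$ on average over the probe. The Legendre symbol $\chi$ satisfies $\sum_u\chi(u)\chi(u+a)=-1$ for $a\ne0$, so distinct shifts of the pattern disagree in at least $(p-1)/2$ places. The nearest shift therefore reveals $x_l\bmod p$.

Repeat $k$ times and take a majority. Doing this for each of the $2dk$ probes recovers $x$ with probability $1-o(1)$ in quasipolynomial time, contradicting LWE. ∎

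## 6 Conclusion and Future Work

Efficient third-person imitation needs no spectral condition once a graph isomorphism computation is allowed. Under LWE, its worst-case sample exponent is exactly 4 in both observation regimes. The hard instances remain hard long after the target dynamics could have been estimated to constant accuracy from scratch, which takes about $n^2$ samples.

We have not shown that the factors $H$ and $|\mathcal A|$ are necessary. The hard instances are dense, and MDPs with few successors per state may have a smaller exponent. The tradeoff between time and samples for exponents between 1 and 4 is also open.

## A Proof of Theorem 4.4

*Proof of Lemma 4.2.* The Poisson Chernoff exponent satisfies $a\log(a/\lambda)-a+\lambda\ge(\sqrt a-\sqrt\lambda)^2$. So each entry is truncated with probability at most $2e^{-L}$, which gives (a). Next, $\|B-A\|_\infty\le(1+\|\Xi\|_\infty)/(C_0L)$, and (b) follows from the Laplace tail.

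For (c), the Laplace law satisfies the Poincaré inequality $\operatorname{Var}f\le4\,\mathbb E(f')^2$ (Bobkov and Ledoux, 1997). Each entry of $\xi/\sqrt L+\Xi$ is a Laplace variable shifted by an independent amount in $[-1,1]$. Its density is within a factor $e$ of the Laplace density, so its Poincaré constant is at most $4e^2$. The product law has the same constant. Consequently, 1-Lipschitz functions have variance at most $4e^2$ and deviate from their means by more than $a$ with probability at most $Ce^{-a/C}$ (Ledoux, 2001). Finally, $F(B)$ is a $2/(C_0L)$-Lipschitz function of these entries. Taking $C_0$ large gives (c). ∎

**Lemma A.1.** Each $G_y$ is $\sqrt2$-Lipschitz and has at most $n^2$ coordinates.

*Proof.* Each coordinate $(t,z)$ has its own entry of $A$, in row $z$ with value in $I_t$. This bounds the dimension.

Each $f_{t,z}(x,y;\cdot)$ is a 1-Lipschitz function of row $x$. For fixed $x$, $y$ and $B$, at most one of these functions is nonzero. Indeed, the 2-neighbourhoods of the $I_t$ are disjoint, and the centres $u_z$ with $z\in Z_t$ are more than 10 apart in $\|\cdot\|_u$. Hence
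$$\|G_y(B)-G_y(B')\|_2^2\le\sum_x\sum_{t,z}\big(f_{t,z}(x,y;B)-f_{t,z}(x,y;B')\big)^2\le2\|B-B'\|_F^2.\qquad∎$$

**Lemma A.2.** If both test graphs of a block are connected, the number of active $t$ is $O(n\log n)$.

*Proof.* Fix a power of two $\ell$, and let $\mathcal T$ be the set of active $t$ with $\ell\le|Z_t|<2\ell$. There are at most $J$ such sets, so it suffices to show $|\mathcal T|=O(n)$. Let $\mathcal N$ be the number of entries of $A$ in the block that lie within distance 3 of $\bigcup_{t\in\mathcal T}I_t$.

*Step 1: rows.* Fix $x\in X$. We construct a random row $x'$, within distance $192\ell$ of $x$, such that
$$\Pr\big(x'\in X(I_t^+)\big)\le1/2\quad\text{for every }t\in\mathcal T. \tag{3}$$

Start with $K=\{x\}$. While $|K|<8\ell$ and some row has distance greater than 20 from $K$, add a row whose distance from $K$ lies in $(20,24]$. Such a row exists because the row graph is connected and its edges have length at most 4.

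If $|K|$ reaches $8\ell$, choose $x'$ uniformly from $K$. By maximality, every row in $X(I_t^+)$ is within 10 of a point of $Z_t^+$. No two points of $K$ are within 10 of the same point. Thus $|K\cap X(I_t^+)|\le|Z_t^+|<4\ell$, which gives (3).

Otherwise every row is within 20 of $K$, and we choose $x'$ uniformly from $X$. Then (3) holds because $t$ is active. In both cases $x'$ is within $24\cdot8\ell$ of $x$.

Suppose the $i$th coordinate of $F_x(A)$ is within 3 of $I_t$, where $t\in\mathcal T$. If $x'\notin X(I_t^+)$, the $i$th coordinate of $F_{x'}(A)$ is more than 10 from $I_t$. By (1), $|u_x(i)-u_{x'}(i)|\ge1$. By (3), each such $i$ contributes at least $1/2$ to $\mathbb E\|u_x-u_{x'}\|_2^2\le(192\ell)^2$. Summing over $x$,
$$\mathcal N\le2\cdot192^2\,n\ell^2. \tag{4}$$

*Step 2: columns.* Let $\bar G_y=\mathbb EG_y(B)$, and take a spanning tree of the column graph. Adjacent means differ by at most 6, so
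$$\sum_{yy'\in\text{tree}}\|\bar G_y-\bar G_{y'}\|_2^2\le36n. \tag{5}$$

For $t\in\mathcal T$ and $z\in Z_t$, let $Y_{t,z}$ be the set of $y\in Y$ for which some $x\in X$ satisfies
$$\operatorname{dist}(A(x,y),I_t)\le3\quad\text{and}\quad\|u_x-u_z\|_2\le5.$$
An entry $(x,y)$ satisfies these conditions for at most one pair $(t,z)$. Hence $\sum_{t,z}|Y_{t,z}|\le\mathcal N$. Also $Y_{t,z}\ne Y$, because $t$ is active.

With probability at least $3/4$, we have $\|B-A\|_\infty\le1$ and $\|F_x(B)-u_x\|_u\le2$ for all $x$. On this event, coordinate $(t,z)$ of $G_y(B)$ vanishes for $y\notin Y_{t,z}$. It equals 1 at any column $y_0$ with $A(z,y_0)\in I_t$. Such a column exists and belongs to $Y_{t,z}$.

So this coordinate of $\bar G_y$ is at least $3/4$ at $y_0$, and at most $1/4$ outside $Y_{t,z}$. A shortest tree path from $y_0$ to the complement of $Y_{t,z}$ has at most $|Y_{t,z}|$ edges. By Cauchy–Schwarz, the coordinate contributes at least $1/(4|Y_{t,z}|)$ to (5). There are at least $|\mathcal T|\ell$ such coordinates, so by Cauchy–Schwarz again,
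$$36n\ \ge\ \sum_{t,z}\frac1{4|Y_{t,z}|}\ \ge\ \frac{(|\mathcal T|\ell)^2}{4\mathcal N}.$$
Together with (4), this gives $|\mathcal T|=O(n)$. ∎

*Proof of Theorem 4.4.* There are fewer than $2n$ splits and at most $n^2$ blocks at any time. So at most $4n^3$ tests are built, each in polynomial time. They depend only on $\Lambda$ and the simulations, and are independent of the data. By a union bound, with probability at least $1-\delta$ all centres are valid, the data are not truncated, $\|B-A\|_\infty\le1$, and the event of Lemma 4.3 holds for every test.

Suppose the current partitions of the observed rows and columns match those of the source. The statistic computed for an observed row or column is then the statistic $F_x(B)$ or $G_y(B)$ of its source counterpart. By Lemma 4.3, the next split is replayed correctly. By induction, all blocks are identified. The value of $A$ in the block nearest to $B(x,y)$ is within 2 of $A(x,y)$, so it lies in the same cluster. This proves (i).

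For (ii), let a cluster in a final block $X\times Y$ span $[a,b]$. Its gaps are at most 2, so $X(I_{t,0})\ne\emptyset$ whenever $tw\in[a,b]$. There are at least $(b-a)/w-1$ such $t$.

The intervals $I_{t,J}$ are disjoint, and the block has $|X||Y|$ entries. So at most $2|Y|$ of these intervals meet more than half of the rows, and at most $|X|$ meet every column. The remaining $t$ are active, and Lemma A.2 applies. Hence $b-a=O(wn\log n)=O(n\log^2n)$. Multiplying by $\tau$ gives (ii). ∎

## B Proof of Theorem 5.1

Given $r:S\times\mathcal A\to[0,1]$, *mark* each step $(s,a)$ of an episode independently with probability $r(s,a)$. Let $U_P(\psi,r)$ be the probability that an episode of $\psi$ under $P$ contains a mark. The expected number of marks is $H\langle\rho_\psi,r\rangle$. From the first mark on, the expected number of steps is $H$. Therefore
$$\langle\rho_\psi,r\rangle\le U_P(\psi,r). \tag{6}$$

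**Lemma B.1.** If $h^2(P(\cdot|s,a),P'(\cdot|s,a))\le2r(s,a)$ for all $(s,a)$, then $U_P(\psi,r)\le16\,U_{P'}(\psi,r)$.

*Proof.* Write $U$ and $U'$ for the two probabilities. Let $\omega$ range over nonempty finite state-action sequences, and evaluate $r$ at the last pair of $\omega$. Let $\nu(\omega)$ be the probability under $P$ that the episode begins with $\omega$ and has no mark before the last pair. Define $\nu'$ likewise under $P'$. Then
$$U=\sum_\omega\nu r,\qquad 1-U=\sum_\omega\nu(1-r)(1-\gamma),$$
and similarly for $U'$.

Put $V=\sqrt{\nu\nu'}$, so that $\sum V\le H$. Sequences of length one have total $V$-weight 1. The one-step extensions of $\omega$ have total weight $\gamma(1-r)(1-h^2/2)V(\omega)\ge\gamma(1-r)^2V(\omega)$. Hence
$$1\le\sum_\omega V\,[1-\gamma(1-r)^2]\le\sum_\omega V\,[(1-\gamma)(1-r)+2r].$$
By Cauchy–Schwarz, the right side is at most
$$\sqrt{(1-U)(1-U')}+2\sqrt{UU'}\le1-U/2+2\sqrt{UU'}.$$
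Rearranging gives the claim. ∎

**Exploration.** For $T\ge2$, put $c=\lceil(n+1)\log(T^2H+1)+\log(n|\mathcal A|T)\rceil$. A *run* consists of $T$ episodes. Before episode $i$, let $N_i(s,a)$ be the visit counts and $P_i$ the empirical kernel, taken to be uniform at unvisited pairs. Set $r_i=\min\{1,c/N_i\}$.

In episode $i$, play a stationary policy $\psi_i$ that maximizes $U_{P_i}(\cdot,r_i)$. This is a discounted planning problem. A linear program gives one policy that is optimal from every start state, so the initial distribution need not be known. Each run first shuffles the state names uniformly, which makes its law invariant under relabelling.

**Lemma B.2.** Let $\bar r=\mathbb E\,r_{T+1}$. For every $\psi$,
$$\langle\rho_\psi,\bar r\rangle\le Ccn|\mathcal A|\log(TH)/T.$$

*Proof.* Regard the successive next states from each pair $(s,a)$ as an independent i.i.d. sequence drawn in advance. By the method of types, the empirical law of its first $N$ terms has divergence greater than $c/N$ from the truth with probability at most $(N+1)^ne^{-c}$. A run exceeds $T^2H$ steps with probability at most $1/T$. So with probability at least $1-2/T$, every $P_i$ satisfies the hypothesis of Lemma B.1 with $r_i$.

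On that event, (6) and two applications of the lemma give, for every $i\le T$,
$$\langle\rho_\psi,r_{T+1}\rangle\le U_P(\psi,r_i)\le16\,U_{P_i}(\psi_i,r_i)\le256\,U_P(\psi_i,r_i).$$

Let $k_i=N_{i+1}-N_i$. With the convention $0/0=0$,
$$\mathbb E\,U_P(\psi_i,r_i)\le\mathbb E\sum_{s,a}\min\{1,k_ir_i\}\le2c\,\mathbb E\sum_{s,a}\frac{k_i}{N_i+k_i}.$$
For each pair, $\sum_ik_i/(N_i+k_i)$ is at most one plus the logarithm of the run's length. The expected length is $TH$. Average over $i$, apply Jensen's inequality, and add $2/T$ for the failure event. ∎

*Proof of Theorem 5.1.* Choose $T=\tilde O(n^2|\mathcal A|/\Delta)$ so that the bound in Lemma B.2 is at most $\Delta/28$. Perform $R=\tilde O(n^2)$ independent runs in the target, and simulate $R$ more in the source. The logarithmic factor in $R$ is taken large enough that all the events below hold together with probability at least $1-\delta$.

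*Matching the well-visited states.* For $0\le j\le j_*=\lceil\log_2(4/\Delta)\rceil$, let
$$f_j(s,a)=\Pr\big(N_{T+1}(s,a)\ge2^jc\big).$$
By Hoeffding's inequality and invariance, the empirical frequencies in both domains estimate these probabilities to within $1/(30n)$.

For each $(j,a)$, choose a threshold in $[1/3,2/3]$ at distance at least $1/(12n)$ from all $n$ source estimates. Let $S_{j,a}$ be the set of source states whose estimate exceeds it. The target states whose estimate exceeds it are exactly $\pi_*^{-1}S_{j,a}$. At each of them, action $a$ was sampled at least $R2^jc/3$ times. On the other hand,
$$s\notin S_{j,a}\ \Longrightarrow\ f_j(s,a)\le0.7\ \Longrightarrow\ \bar r(s,a)\ge0.3\cdot2^{-j}. \tag{7}$$

*Rounding.* Let $\lambda_j=R2^jc/6$. For each state in $\pi_*^{-1}S_{j,a}$, take the first $\mathrm{Poi}(\lambda_j)$ terms of its next-state sequence under $a$, pooled over the runs. The sets $S_{j,a}$ depend only on the source simulations. So the resulting counts are independent Poisson variables with means $\lambda_jP(s'|s,a)$. With high probability every Poisson length is at most $2\lambda_j$, so all these terms were observed.

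Apply Theorem 4.4 to each matrix indexed by $S_{j,a}\times S$. Different matrices may share samples, since we use only a union bound. Apply the theorem also to the one-row matrix of counts from $\mathrm{Poi}(\lambda)$ resets, with $\lambda=\tilde O(n^3/\Delta)$.

Colour each pair $(s,s')$ by the tuple of its colours over all $(j,a)$, using a blank when $s\notin S_{j,a}$. Add the reset colour of $s$ to the pair $(s,s)$. Then $\pi_*$ is an isomorphism of the two coloured digraphs. Return any isomorphism $\pi$.

*The residual.* The residual $\sigma$ preserves every colouring. By Theorem 4.4(ii), $h^2(p_0,p_0^\sigma)\le\Delta/4$. Write $d(s,a)=h^2(P(\cdot|s,a),P^\sigma(\cdot|s,a))$. Since $c\ge n$, the same theorem gives
$$s\in S_{j,a}\ \Longrightarrow\ d(s,a)\le\tilde O(n^3)/\lambda_j\le2^{-j}.$$

If $s\in S_{j,a}$ for all $j\le j_*$, then $d(s,a)\le\Delta/4$. Otherwise let $j$ be the least index with $s\notin S_{j,a}$. Then $d(s,a)\le2^{1-j}$, which also holds when $j=0$. By (7), $d(s,a)\le7\bar r(s,a)$. Therefore
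$$D_{\rm on}(\sigma)\le\frac\Delta4+\frac\Delta4+7\max_\psi\langle\rho_\psi,\bar r\rangle<\Delta .$$

Finally, with high probability the $RT$ episodes and the resets take $O(HRT+\lambda)=\tilde O(Hn^4|\mathcal A|/\Delta)$ steps. The learner stops if this budget is exceeded. ∎
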